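\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}
\swapnumbers
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Testing the support of a L\'evy measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy process with variance at most $R$ per unit time is observed $n$ times at distance $\Delta_n$. We test whether all its jumps lie in a given closed set $S$, against rare jumps in a compact set outside $S$. Drift, volatility and the jump measure on $S$ are unknown. Suppose that $S$ consists of intervals of length bounded below and that $1/\log n\le\Delta_n\le1$. Then the exponent of the optimal separation rate is, up to a factor three, the probability that a planar Brownian motion reaches the height $\sqrt{R\Delta_n\log n}$ without hitting $S$. For the hypothesis of no upward jumps the low-frequency rate $r_n$ thus satisfies $\log(1/r_n)\asymp(\log n)^{3/4}$. We find the exact constant in the exponent when $S$ or its complement is bounded, and we characterise all closed sets that admit a polynomial rate at low frequency. For polynomially small $\Delta_n$ the rate is determined by the sumsets of $S$ instead.
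\end{abstract}

\section{Introduction}

Many L\'evy models restrict where the jumps may fall and leave their distribution otherwise free. Ruin theory works with processes that never jump upwards, and other models bound the jump size or confine it to a lattice. In discrete data every increment mixes several jumps with a Gaussian variable, so such an assumption cannot be checked by inspection. We ask how rare a forbidden jump can be and still be noticed.

The question lies between two results of Rei{\ss} \cite{Reiss}. There the absence of all jumps is tested at the rate $(n\Delta_n)^{-1/2}$, whereas the test of a fully specified jump measure has logarithmic rates at low frequency. A support hypothesis contains the first problem as an extreme case, but it also has an infinite-dimensional nuisance parameter. We shall see that its rate is typically of neither kind.

We observe $X_{\Delta_n},\ldots,X_{n\Delta_n}$, where $X$ is a L\'evy process with $X_0=0$ and triplet ${\cal T}=(\sigma^2,b,\nu)$. In terms of the measure $\nu_\sigma(dx)=\sigma^2\delta_0(dx)+x^2\nu(dx)$ this means
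\[
\E[e^{iuX_t}]=\exp\Big(itbu+t\int\frac{e^{iux}-1-iux}{x^2}\,\nu_\sigma(dx)\Big).
\]
The parameter set $\Theta$ consists of all triplets with $\operatorname{Var}(X_1)=\nu_\sigma(\R)\le R$. Fix a closed set $S\subseteq\R$ and a non-empty compact set $B\subseteq\R$ disjoint from $S\cup\{0\}$. We test $H_0:{\cal T}\in\Theta_0$ against $H_1:{\cal T}\in\Theta_1(r)$, where
\[
\Theta_0=\{{\cal T}\in\Theta\,|\,\nu(\R\setminus S)=0\},\qquad
\Theta_1(r)=\{{\cal T}\in\Theta\,|\,\nu(B)\ge r\}.
\]
For fixed $\alpha\in(0,1)$ the \emph{separation rate} $r_n$ is the infimum of all $r$ for which some test has maximal error probabilities of the two kinds summing to at most $\alpha$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds for large $n$, with constants depending only on $S,B,R,\alpha$ and fixed tuning parameters. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

The following table shows our results in four examples. Here $B=\{x\}$ with $x>0$, and the last column assumes $n\Delta_n\to\infty$ and $\kappa>0$.
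\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
$S$ & $\log(1/r_n)$ for $\Delta_n=1$ & order of $r_n$ for $\Delta_n\le n^{-\kappa}$\\ \hline
$\mathbb Z$ & $\sim\frac12\log n$ & $(n\Delta_n)^{-1}$\\
$[-a,a]$ & $\sim\arcosh(x/a)\,\log n/\log\log n$ & $(n\Delta_n)^{-1}+(\Delta_n^{\lceil x/a\rceil-2}/n)^{1/2}$\\
$(-\infty,0]$ & $\asymp(\log n)^{3/4}$ & $(n\Delta_n)^{-1}$\\
$\R\setminus(a_1,a_2)$ & $\sim\sqrt{(x-a_1)(a_2-x)R^{-1}\log n}$ & $(n\Delta_n)^{-1}+n^{-1/2}$
\end{tabular}
\end{center}

A rough argument explains the middle column. The empirical characteristic exponent gives access to $\int f\,d\nu_\sigma$ when $f$ has frequencies below $\sqrt{\log n/(R\Delta_n)}$ and size below $\sqrt n$. Such an $f$ is entire, and it is bounded by a power of $n$ on the strip $|\Im z|\le\ell_n$, where
\[
\ell_n=\sqrt{R\Delta_n\log n}.
\]
To suppress the permitted jumps we need $|f|\le1$ on $S$. Since $\log|f|$ is subharmonic, $|f(x)|$ is then at most $n^{O(\omega)}$, where $\omega$ is the probability that a planar Brownian motion started in $x$ leaves the strip before hitting $S$. This suggests $\log(1/r_n)\asymp\omega\log n$.

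Section 2 turns this argument into an upper and a lower bound for arbitrary $S$. Section 3 derives the rates and exact constants, and Section 4 treats polynomially small $\Delta_n$. Related work and the questions left open are discussed after the results.

\section{Tests for a general support}

\subsection{General idea}

Unless stated otherwise, we assume in Sections 2 and 3 that
\begin{equation}\label{EqDelta}
1/\log n\le\Delta_n\le1.
\end{equation}
Put $L=\log n$ and $s_n=\sqrt{R\Delta_n}$, so that $\ell_n=s_n\sqrt L\in[\sqrt R,\sqrt{RL}]$. The normalised increments $Y_j=(X_{j\Delta_n}-X_{(j-1)\Delta_n})/s_n$ have characteristic function $\varphi=e^\Psi$ with
\begin{equation}\label{EqPsi}
\Psi(u)=iu\,\E[Y_1]+\int\frac{e^{iux}-1-iux}{x^2}\,\mu(dx),
\end{equation}
where $\mu$ is the image of $\nu_\sigma/R$ under $x\mapsto x/s_n$. Thus $\mu$ ranges over all measures of mass at most one. Write $S_n=S/s_n$ and $B_n=B/s_n$. The hypothesis $H_0$ says that $\mu$ is carried by $S_n\cup\{0\}$. Moreover $\mu(B_n)\asymp\nu(B)$, and $1\lesssim|x|\lesssim\sqrt L$ for $x\in B_n$.

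Let $S^\eta=\{z\in\C\,|\,\dist(z,S)\le\eta\}$. For $0\le\eta<\ell$ and a planar Brownian motion $Z$ started in $z$, $|\Im z|\le\ell$, define the \emph{escape probabilities}
\[
\omega(z;\ell,\eta)=P_z\big(|\Im Z|\text{ reaches }\ell\text{ before }Z\text{ hits }S^\eta\big),\qquad
\omega(\ell,\eta)=\min_{x\in B}\omega(x;\ell,\eta).
\]
We omit $\eta$ when it is zero. The function $\omega(\cdot\,;\ell,\eta)$ is harmonic in the open strip off $S^\eta$, and it increases to $\omega(\cdot\,;\ell)$ as $\eta\downarrow0$. The gambler's ruin formula for $\Im Z$ gives
\begin{equation}\label{EqRuin}
\frac{\ell-\eta}{\ell'-\eta}\,\omega(z;\ell,\eta)\le\omega(z;\ell',\eta)\le\omega(z;\ell,\eta),\qquad\ell'\ge\ell.
\end{equation}
We also use the two-constants theorem, for which, as for the other facts from potential theory, we refer to \cite{Ransford}. If $f$ is entire, $|f|\le A_0$ on $S^\eta$ and $|f|\le A_1$ on the strip, with $A_0\ge1$, then
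\begin{equation}\label{EqTwo}
|f(z)|\le A_0A_1^{\omega(z;\ell,\eta)}.
\end{equation}
Our first task is to find a band-limited function, non-negative on $\R$, which nearly attains this bound at all points simultaneously.

\subsection{Test construction and properties}

We need the following one-dimensional case of the $L^2$ extension theorem of Ohsawa \cite{Ohsawa}. There is an absolute constant $C_0$ such that, for every continuous subharmonic function $V$ on $\C$ and every $z_0\in\C$, some entire function $F$ satisfies
\begin{equation}\label{EqOhsawa}
F(z_0)=1,\qquad\int_\C\frac{|F(z)|^2e^{-V(z)}}{(1+|z-z_0|^2)^2}\,dA(z)\le C_0e^{-V(z_0)}.
\end{equation}
Here $dA$ denotes area measure.

\begin{lemma}\label{LemWeight}
Fix $\gamma,\theta>0$ and let $\eta_n\in(0,1]$ satisfy $\eta_n=o(\ell_n)$. For large $n$ there is an entire function $f_n$ of exponential type at most $U_n=(\gamma/\theta+o(1))\sqrt L$ such that $f_n\le1$ on $S_n\cup\{0\}$ and
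\[
\frac{\eta_n^2\,x^2}{(1+x^2)^7}\,n^{\gamma\,\omega(s_nx;\theta\ell_n,\eta_n)}\lesssim f_n(x)\le\frac{n^\gamma}{(1+x^2)^2},\qquad x\in\R.
\]
\end{lemma}

\begin{proof}
Write $\ell=\theta\ell_n$, $\eta=\eta_n$ and $H_0(z)=(|\Im z|-\eta)/(\ell-\eta)$. Let $H=\omega(\cdot\,;\ell,\eta)$ in the strip and $H=H_0$ outside. The set $S^\eta$ is a union of closed discs, so its boundary points are regular and $H$ is continuous. We have $H\ge0$ with equality on $S^\eta$. By gambler's ruin we also have $H\ge H_0$, with equality on the lines $|\Im z|=\ell$, near which $H_0$ is harmonic. Elsewhere $H$ is harmonic, so it is subharmonic on $\C$. The subharmonic function $V(z)=\gamma L\,H(s_nz)$ satisfies
\[
V(z)\le\gamma L+U|\Im z|,\qquad U=\frac{\gamma Ls_n}{\ell-\eta}=(\gamma/\theta+o(1))\sqrt L.
\]

Let $K$ be the reproducing kernel of the Hilbert space of entire functions with
\[
\|F\|^2=\int_\C|F(z)|^2e^{-V(z)}(1+|z|^2)^{-2}\,dA(z)<\infty,
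\]
so that $K(z,z)=\sup_{\|F\|\le1}|F(z)|^2$. From \eqref{EqOhsawa} and $1+|z-x|^2\le2(1+x^2)(1+|z|^2)$ we obtain
\begin{equation}\label{EqKlow}
K(x,x)\gtrsim e^{V(x)}(1+x^2)^{-2},\qquad x\in\R.
\end{equation}
Put $d=\min(1,\eta/s_n)\gtrsim\eta$. The sub-mean value inequality for $|F|^2$ on discs of radius $d$ gives
\begin{equation}\label{EqKup}
K(z,z)\lesssim d^{-2}(1+|z|^2)^2\max_{|\zeta-z|\le d}e^{V(\zeta)},\qquad z\in\C.
\end{equation}
The maximum equals one for $z\in S_n$. It is at most $n^\gamma$ for real $z$, since $\theta\sqrt L\ge1$ for large $n$.

The function $z\mapsto K(z,\bar z)$ is entire, and $|K(z,\bar z)|^2\le K(z,z)K(\bar z,\bar z)$ shows that its exponential type is at most $U$. The entire function $q(z)=(z-\sin z)/z^3$ has type one and satisfies $q(x)\asymp(1+x^2)^{-1}$ on $\R$. By \eqref{EqKlow} and \eqref{EqKup},
\[
f_n(z)=c\,d^2K(z,\bar z)\,z^2q(z)^5
\]
has the stated properties, with $U_n=U+5$, if the constant $c>0$ is small enough.
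\end{proof}

By the Paley--Wiener theorem, $f_n(x)=\int e^{iux}w_n(u)\,du$ for a weight $w_n$ supported in $[-U_n,U_n]$. The upper bound on $f_n$ shows that $w_n\in C^2(\R)$ and $\|w_n''\|_{L^1}\le U_nn^\gamma/2$. Let $\hat\varphi_n(u)=\frac1n\sum_{j=1}^ne^{iuY_j}$, and let $\hat\Psi_n$ be its continuous logarithm with $\hat\Psi_n(0)=0$. Our statistic is
\[
T_n=-\Re\int_{-U_n}^{U_n}\hat\Psi_n(u)\,w_n''(u)\,du,
\]
with $T_n=0$ if $\hat\varphi_n$ has a zero in $[-U_n,U_n]$. It does not depend on $B$.

\begin{proposition}\label{PropUp}
Let $2\gamma+\gamma^2/\theta^2<1$ and let $\eta_n$ be as in Lemma \ref{LemWeight}. There is a constant $C$ such that the test rejecting for $T_n>2$ has error probabilities tending to zero uniformly over $\Theta_0$ and over $\Theta_1(r)$, where
\[
r=C\,\eta_n^{-2}L^6\,n^{-\gamma\,\omega(\theta\ell_n,\eta_n)}.
\]
In particular $r_n\le r$ for large $n$.
\end{proposition}

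\begin{proof}
Since $\int uw_n''(u)\,du=0$, shifting the $Y_j$ does not change $T_n$, and we may assume $\E[Y_1]=0$. Then $\E[Y_1^2]\le1$ gives $\E|\hat\varphi_n'(u)-\varphi'(u)|\le n^{-1/2}$. Integrating from zero and using $|\varphi(u)|\ge e^{-u^2/2}$, we obtain by Markov's inequality
\[
P\Big(\sup_{|u|\le U_n}\Big|\frac{\hat\varphi_n(u)}{\varphi(u)}-1\Big|>\frac1{U_nn^\gamma}\Big)
\le2U_n^2e^{U_n^2/2}n^{\gamma-1/2}\to0.
\]
Outside this event $\hat\Psi_n-\Psi$ is the principal logarithm of $\hat\varphi_n/\varphi$, so its modulus is at most $2/(U_nn^\gamma)$. By \eqref{EqPsi} we have $-\int\Psi w_n''=-\int\Psi''w_n=\int f_n\,d\mu$, and hence $|T_n-\int f_n\,d\mu|\le1$.

Under $H_0$ we have $\int f_n\,d\mu\le1$. Under the alternative, $f_n\ge0$ and Lemma \ref{LemWeight} give $\int f_n\,d\mu\ge\mu(B_n)\min_{B_n}f_n\ge4$ if $C$ is large.
\end{proof}

\subsection{Lower bound}

We fix a part of the process that is common to both hypotheses and find the remaining parts by duality. Let $\eps\in(0,1/4]$. Let $\mu_*$ be a measure on $S_n\cup\{0\}$ of mass at most $1-2\eps$ with $v=\mu_*(\{0\})>0$, and let $p_*$ be the density of the centred law that \eqref{EqPsi} associates with $\mu_*$. Since this law has the convolution factor $N(0,v)$, the density is entire and $|p_*(t+iy)|\le e^{y^2/(2v)}p_*(t)$. For real $\chi\in L^\infty(\R)$ define the entire functions
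\[
h_\chi(z)=\int\chi(t)p_*(t-z)\,dt,\qquad f_\chi(z)=\frac{h_\chi(z)-h_\chi(0)-zh_\chi'(0)}{z^2}.
\]
On the real line $f_\chi$ vanishes at infinity. Cauchy's estimate and the maximum principle give
\begin{equation}\label{Eqfh}
|f_\chi(z)|\le\frac{|h_\chi(z)|}{\max(1,|z|^2)}+3\max_{|\zeta|\le1}|h_\chi(\zeta)|.
\end{equation}
Put $N=nL$ and $\|\chi\|_*=\max\big(N^{-1}\|\chi\|_\infty,\,N^{-1/2}\|\chi\|_{L^2(p_*)}\big)$. We call $\chi$ \emph{admissible} if $\|\chi\|_*\le1$ and $|f_\chi|\le1$ on $S_n$.

\begin{lemma}\label{LemDual}
Let $x_n\in B_n$ and $E_n\ge1$. If $|f_\chi(x_n)|\le E_n$ for all admissible $\chi$, then $r_n\gtrsim\eps/E_n$.
\end{lemma}

\begin{proof}
Give $C_0(S_n)\times L^\infty(\R)$ the norm $\max(\|f\|_\infty,\|\chi\|_*)$. On the subspace of pairs $(f_\chi|_{S_n},\chi)$ the functional $f_\chi(x_n)$ has norm at most $E_n$. By the Hahn--Banach and Riesz theorems there is a signed measure $\lambda$ on $S_n$, of total variation at most $E_n$, with $|f_\chi(x_n)-\int f_\chi\,d\lambda|\le E_n\|\chi\|_*$ for all $\chi$. Put
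\[
\mu_0=\mu_*+\frac\eps{E_n}\lambda^+,\qquad\mu_1=\mu_*+\frac\eps{E_n}(\lambda^-+\delta_{x_n}).
\]
Both measures have mass at most one. With $b=0$, the first corresponds to a triplet in $\Theta_0$ and the second to a triplet with $\nu(B)\gtrsim\eps/E_n$. They satisfy
\begin{equation}\label{EqMatch}
\Big|\int f_\chi\,d(\mu_1-\mu_0)\Big|\le\|\chi\|_*\quad\text{for all }\chi.
\end{equation}

For $t\in[0,1]$ let $p_t$ be the density of the centred law belonging to $(1-t)\mu_0+t\mu_1$. This measure dominates $\mu_*$, so $p_t=p_*\ast Q_t$ for a probability measure $Q_t$. Fourier inversion gives
\[
\partial_tp_t(y)=\int\frac{p_t(y-x)-p_t(y)+xp_t'(y)}{x^2}\,(\mu_1-\mu_0)(dx),
\]
and in particular $\|\partial_tp_t\|_{L^1}\le\|p_*''\|_{L^1}$. By Fubini's theorem $D(t)=\int(p_t-p_0)^2/(p_t+p_0)$ is absolutely continuous, with
\[
D'(t)=\int\rho_t\,\partial_tp_t=\int f_{\chi_t}\,d(\mu_1-\mu_0),
\]
where
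\[
\rho_t=\frac{(p_t-p_0)(p_t+3p_0)}{(p_t+p_0)^2},\qquad\chi_t(x)=\int\rho_t(x+y)\,Q_t(dy).
\]
We have $|\rho_t|\le3|p_t-p_0|/(p_t+p_0)$. Thus $\|\chi_t\|_\infty\le3$, and Jensen's inequality gives $\int\chi_t^2p_*\le\int\rho_t^2p_t\le9D(t)$. By \eqref{EqMatch}, the maximum $D^*$ of $D$ satisfies $D^*\le3\max(1/N,\sqrt{D^*/N})$, whence $D^*\le9/N$.

It follows that $n\int(\sqrt{p_1}-\sqrt{p_0})^2\le nD(1)\le9/L\to0$. The total variation distance between the two laws of the sample therefore tends to zero.
\end{proof}

\begin{proposition}\label{PropLow}
For every closed set $S$ we have $r_n\gtrsim n^{-3\,\omega(\ell_n,n^{-2})}$.
\end{proposition}

\begin{proof}
Take $\mu_*=\frac12\delta_0$ and $\eps=\frac14$, and let $\chi$ be admissible. Then $|h_\chi(z)|\le Ne^{(\Im z)^2}$, and by \eqref{Eqfh} the same bound holds for $f_\chi$ up to a constant. So $|f_\chi|\le n^3$ on $|\Im z|\le\sqrt L$ for large $n$. Cauchy's estimate gives $|f_\chi'|\lesssim N$ on $|\Im z|\le1$, so $|f_\chi|\le2$ within distance $n^{-2}/s_n$ of $S_n$.

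Apply \eqref{EqTwo} to $f_\chi(\cdot/s_n)$ at a point of $B$ minimising the escape probability. This shows that Lemma \ref{LemDual} applies with $E_n=2n^{3\omega(\ell_n,n^{-2})}$.
\end{proof}

For the same $\mu_*$, the Cauchy--Schwarz inequality gives
\[
|h_\chi(z)|^2\le N\int\frac{|p_*(t-z)|^2}{p_*(t)}\,dt=Ne^{2|z|^2}.
\]
Admissible functions therefore also satisfy
\begin{equation}\label{EqFock}
|f_\chi(z)|\lesssim\sqrt N\,e^{|z|^2}.
\end{equation}

\section{Separation rates at low and moderate frequency}

\subsection{Supports made of intervals}

We call the closed set $S$ \emph{thick} if it is a union of intervals of some common length $a>0$. Every finite union of non-degenerate closed intervals, bounded or not, is thick.

\begin{proposition}\label{PropMain}
Let $S$ be thick. Under \eqref{EqDelta},
\[
\frac13-o(1)\le\frac{\log(1/r_n)}{\omega(\ell_n)\log n}\le3+o(1).
\]
If instead $\Delta_n\le1/\log n$ and $n\Delta_n\to\infty$, then $\log(1/r_n)\asymp\log(n\Delta_n)$.
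\end{proposition}

\begin{proof}
A point $z\in S^\eta$ is within distance $\eta$ of some $s\in S$. The open disc about $s$ of radius $\min(a/2,\sqrt R)$ lies in the strip, and $S$ contains one of its radii. Mapping the slit disc to a half disc by the square root, we see that $Z$ leaves it through the circle with probability $O(\sqrt\eta)$. The strong Markov property thus gives
\begin{equation}\label{EqThick}
\omega(x;\ell_n,\eta)\ge\omega(x;\ell_n)-O(\sqrt\eta)\quad\text{uniformly in }x\in\R.
\end{equation}
Use Proposition \ref{PropUp} with $\gamma=\frac13$, $\theta=1$, $\eta_n=L^{-2}$, together with Proposition \ref{PropLow}. This yields
\[
\tfrac13\omega(\ell_n)L-O(\log L)\le\log(1/r_n)\le3\omega(\ell_n)L+O(1).
\]
The error terms are negligible, because \eqref{EqRuin} gives $\omega(\ell_n)L\gtrsim L/\ell_n\gtrsim\sqrt L$.

For the second claim put $t_n=n\Delta_n$ and keep every $m$-th observation, $m=\lceil(\Delta_n\log t_n)^{-1}\rceil$. For large $n$ the new distance $\Delta'$ and sample size $n'$ satisfy $\Delta'\log t_n\in[1,2]$, $n'\in[t_n,t_n\log t_n]$ and $\Delta'\log n'\in[1,3]$. Since $\omega(\sqrt{3R})>0$, the first part gives $r_n\le t_n^{-c}$ for some $c>0$.

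Conversely, as in \cite[Section 3.1]{Reiss}, compare $X=0$ with a Poisson process of intensity $c/t_n$ and jump size in $B$. The latter does not move before time $t_n$ with probability $e^{-c}$, which exceeds $\alpha$ for small $c$. Hence, for every $S$ and whenever $n\Delta_n\to\infty$,
\begin{equation}\label{EqTriv}
r_n\gtrsim(n\Delta_n)^{-1}.\qedhere
\end{equation}
\end{proof}

For non-empty thick $S$ we have $\omega(\ell)\to0$ as $\ell\to\infty$. The rate is therefore polynomial in the observation time exactly when $\Delta_n=O(1/\log n)$.

Consider the hypothesis of no upward jumps, $S=(-\infty,0]$. The map $z\mapsto\sqrt{e^{\pi z/\ell}-1}$ sends the slit strip to the right half-plane and the slit to the segment from $-i$ to $i$. Hence $\omega(x;\ell)=\frac2\pi\arctan\sqrt{e^{\pi x/\ell}-1}$ for $x>0$, and under \eqref{EqDelta}
\begin{equation}\label{EqHalf}
\log(1/r_n)\asymp\Delta_n^{-1/4}(\log n)^{3/4}.
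\end{equation}

\subsection{Exact constants}

If $S$ is compact with positive logarithmic capacity, let $g_S$ be the Green function of $\C\setminus S$ with pole at infinity. For $S=[-a,a]$ and real $|x|>a$ it equals $\arcosh(|x|/a)$.

If $\R\setminus S\subseteq(-a,a)$, put
\[
M_S(z)=\lim_{\ell\to\infty}\ell\,\omega(z;\ell).
\]
The limit is increasing by \eqref{EqRuin}. The function $\Re\sqrt{a^2-z^2}$ is harmonic off $S$ and lies between $|\Im z|$ and $|\Im z|+a$. It therefore dominates $\ell\,\omega(z;\ell)$, so $M_S$ is finite and harmonic off $S$. If $\R\setminus S=(-a,a)$, this function also vanishes on $S$, and it then equals $M_S$. After a translation, a single gap $(a_1,a_2)$ has $M_S(x)=\sqrt{(x-a_1)(a_2-x)}$.

\begin{proposition}\label{PropExact}
Suppose $\Delta_n\le1$ and $\Delta_n\log n\to\infty$.
\begin{enumerate}
\item[(a)] If $S$ is compact with positive capacity, then
\[
\log(1/r_n)\sim\min_Bg_S\cdot\frac{\log n}{\log(\Delta_n\log n)}.
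\]
\item[(b)] If $\R\setminus S$ is bounded, then
\[
\log(1/r_n)\sim\min_BM_S\cdot\sqrt{\frac{\log n}{R\Delta_n}}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\ell_n\to\infty$. Both right-hand sides are $\gtrsim\sqrt L$, so powers of $L$ in the bounds for $r_n$ can be ignored.

(a) Fix a small $\eta>0$, and let $g^\eta$ be the Green function of $\C\setminus S^\eta$ with pole at infinity. It vanishes continuously on $S^\eta$, and $g^\eta(z)\le C+\log\ell+|z|/\ell$ for all $\ell\ge1$. Let $\tau$ be the time at which $Z$ hits $S^\eta$ or leaves the strip of height $\ell$. Then $\E_x|Z_\tau|^2=x^2+2\E_x\tau\le x^2+2\ell^2$. Optional stopping and the Cauchy--Schwarz inequality give, for $x\in B$,
\[
g^\eta(x)=\E_x[g^\eta(Z_\tau)]\le\omega(x;\ell,\eta)\log\ell+C'\sqrt{\omega(x;\ell,\eta)}.
\]
Hence $\omega(\ell,\eta)\log\ell\ge\min_Bg^\eta-o(1)$ as $\ell\to\infty$. Every $\gamma<1/2$ is allowed in Proposition \ref{PropUp} if $\theta$ is large, so
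\[
\log(1/r_n)\ge\big(\gamma\min_Bg^\eta-o(1)\big)L/\log\ell_n.
\]
As $\eta\downarrow0$, the functions $g^\eta$ increase to $g_S$ uniformly on $B$. Since $2\log\ell_n\sim\log(\Delta_nL)$, this proves one inequality.

For the other take $\mu_*=\frac12\delta_0$, an admissible $\chi$ and a small $\theta>0$. The subharmonic function $\log|f_\chi(z/s_n)|$ is non-positive on $S$. On the circle $|z|=\theta\ell_n$ it is at most $(\frac12+\theta^2+o(1))L$ by \eqref{EqFock}, while $g_S=\log\ell_n+O(1)$ there. The maximum principle in the disc with $S$ removed gives
\[
\log|f_\chi(x/s_n)|\le\big(\tfrac12+\theta^2+o(1)\big)g_S(x)L/\log\ell_n,\qquad x\in B.
\]
Apply Lemma \ref{LemDual} and let $\theta\downarrow0$.

(b) Let $m<\min_BM_S$. By Dini's theorem we can choose first $\ell_0$ and then $\eta\in(0,1]$ such that $(\ell_0-\eta)\omega(\ell_0,\eta)\ge m$. By \eqref{EqRuin} we then have $\omega(\ell,\eta)\ge m/\ell$ for all $\ell\ge\ell_0$. Proposition \ref{PropUp} gives
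\[
\log(1/r_n)\ge(\gamma/\theta-o(1))\,mL/\ell_n.
\]
For small $\gamma$ the ratio $\gamma/\theta$ can be taken arbitrarily close to one. As $L/\ell_n=\sqrt{L/(R\Delta_n)}$, this proves one inequality.

For the other we add large jumps, which give $p_*$ heavy tails. Let
\[
\nu_*(x)=\tfrac12\eps L\,x^{-4}\mathbf 1_{\{|x|\ge L\}},\qquad\mu_*(dx)=v\delta_0(dx)+x^2\nu_*(x)\,dx,\qquad v=1-3\eps.
\]
The measure $\mu_*$ has mass $1-2\eps$, and it is carried by $S_n\cup\{0\}$ for large $n$. The density $\nu_*$ is symmetric with mass at most one, so
\[
p_*\ge e^{-1}\big(\nu_*+\tfrac12\nu_*\ast\nu_*\big)\ast N(0,v).
\]
Integration over $[2L,3L]$ shows that $\nu_*\ast\nu_*\gtrsim L^{-5}$ on $[-L,L]$. Hence $p_*(t)\gtrsim L^{-5}(1+t^4)^{-1}$ on $\R$.

The characteristic function of $p_*$ and its second derivative are bounded by $(1+u^2)e^{-vu^2/2}$. By Plancherel's theorem, $\int(1+t^4)p_*(t)^2dt\lesssim1$. For admissible $\chi$ we deduce
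\[
|h_\chi(x+iy)|^2\le Ne^{y^2/v}\int\frac{p_*(t-x)^2}{p_*(t)}\,dt\lesssim NL^5(1+x^4)e^{y^2/v}.
\]
By \eqref{Eqfh}, $\log|f_\chi|\le(\frac12+\frac1{2v}+o(1))L$ on the whole strip $|\Im z|\le\sqrt L$. Now \eqref{EqTwo}, Lemma \ref{LemDual} and $\omega(\ell_n)\le\min_BM_S/\ell_n$ give
\[
\log(1/r_n)\le\big(\tfrac12+\tfrac1{2v}+o(1)\big)\min_BM_S\cdot L/\ell_n.
\]
It remains to let $\eps\downarrow0$.
\end{proof}

\subsection{Polynomial rates at low frequency}

We return to arbitrary closed sets and ask which of them behave like the empty set.

\begin{proposition}\label{PropPoly}
Let $\Delta_n=1$ and let $S$ be closed.
\begin{enumerate}
\item[(a)] We have $r_n=O(n^{-c})$ for some $c>0$ if and only if
\begin{equation}\label{EqCrit}
\liminf_{\ell\to\infty}\omega(\ell,e^{-\ell^2})>0.
\end{equation}
\item[(b)] Condition \eqref{EqCrit} holds if $\#(S\cap[-t,t])=O(t^2)$ as $t\to\infty$. If this number is $o(t^2)$, then $r_n=n^{-1/2+o(1)}$.
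\item[(c)] Condition \eqref{EqCrit} fails if $S$ has positive capacity. For $S=\{j^\beta\,|\,j\in\mathbb N\}$ with $\beta>0$ it holds if and only if $\beta\ge1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A polynomial rate forces $\liminf_n\omega(\ell_n,n^{-2})>0$ by Proposition \ref{PropLow}. Given $\ell$, take $n=\lfloor e^{\ell^2/2}\rfloor$. Then $e^{-\ell^2}\le n^{-2}$ and $\ell\asymp\ell_n$, so \eqref{EqCrit} follows from \eqref{EqRuin}.

Conversely, apply \eqref{EqCrit} at $\ell=\sqrt{\eps L}$ with $0<\eps<R$. By \eqref{EqRuin} we get $\omega(\ell_n,n^{-\eps})\ge c\sqrt\eps$ for large $n$, where $c>0$ does not depend on $\eps$. Proposition \ref{PropUp} with $\gamma=\frac13$ and $\theta=1$ yields $r_n\lesssim L^6n^{2\eps-c\sqrt\eps/3}$. The exponent is negative for small $\eps$.

(b) The Green function of the strip with pole $s\in\R$ is $\log|\coth(\pi(z-s)/(4\ell))|$. For $\ell\ge1$ and small $\eta$ it is at least $\log(1/\eta)$ on the circle $|z-s|=\eta$. This bounds the probability of hitting that circle. With $m_x(t)=\#(S\cap[x-t,x+t])$, a union bound gives
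\[
\log(1/\eta)\big(1-\omega(x;\ell,\eta)\big)\le\sum_{s\in S}\log\coth\frac{\pi|x-s|}{4\ell}=\int_0^\infty\frac{m_x(2\ell t/\pi)}{\sinh t}\,dt.
\]
Since $B$ has positive distance from $S$, we have $m_x(t)\lesssim t^2$ for all $t>0$ and $x\in B$. The right-hand side is thus $O(\ell^2)$, and it is $o(\ell^2)$ under the stronger assumption.

In the first case $\omega(\eps\ell,e^{-\ell^2})\ge1/2$ for a small fixed $\eps$ and large $\ell$, and \eqref{EqRuin} gives \eqref{EqCrit}. In the second case $\omega(\theta\ell_n,n^{-\eps})\to1$ for all $\theta,\eps>0$, so Proposition \ref{PropUp} gives $r_n\le n^{-1/2+o(1)}$. The bound $r_n\gtrsim N^{-1/2}$ follows from \eqref{EqFock} and Lemma \ref{LemDual}.

(c) Planar Brownian motion hits a set of positive capacity almost surely, so then $\omega(\ell)\to0$. In view of (b) it remains to treat $\beta<1/2$. Put $\eta=e^{-\ell^2}$, $m=\lceil\ell^2\rceil$ and
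\[
H(z)=\frac1m\sum_{j=m+1}^{2m}\log\frac{|z-j^\beta|}{m^\beta}.
\]
Let $z\notin S^\eta$. The closest of these $m$ points contributes at least $-(\ell^2+\log m)/m\ge-2$. For $i\ge2$ the $i$-th closest is at distance $\gtrsim(i-1)m^{\beta-1}$. Thus $H+C$ is a non-negative harmonic function off $S^\eta$, for a constant $C$ independent of $\ell$. It is $O(1)$ on $B$ and at least $\log(\ell/m^\beta)$ on the lines $|\Im z|=\ell$. Therefore $\omega(\ell,\eta)\lesssim1/\log(\ell/m^\beta)\to0$.
\end{proof}

\subsection{Discussion and extensions}

We know of no earlier separation rates for a support hypothesis of this kind. The nearest low-frequency results concern estimation. Neumann and Rei{\ss} \cite{NR} estimate $\int f\,d\nu_\sigma$ for $f$ of smoothness $s$ at the rate $(\log n)^{-s/2}$ when $\sigma>0$, and Kappus and Rei{\ss} \cite{KR} treat general $\Delta_n$. With a fixed smooth $f$ vanishing on $S$, such results give any power of $1/\log n$ for our problem. The rates above are faster because $f_n$ changes with $n$ and is merely bounded on $S$. Carpentier, Duval and Mariucci \cite{CDM} study the different question of when small jumps can be told from a Gaussian part.

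Several ingredients come from work on Gaussian mixtures. The scale $\log n/\log\log n$ in Proposition \ref{PropExact}(a) is familiar from moment matching, see Cai and Low \cite{CaiLow} and Wu and Yang \cite{WuYang}. For one-sided contamination, Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} use Chebyshev polynomials to reach the resolution $(\log n)^{-3/2}$. This is the distance $x$ from the half-line at which $\omega(x;\ell_n)\log n$ is of order one when $\Delta_n=1$.

The duality in Lemma \ref{LemDual} follows Donoho and Liu \cite{DL} and Polyanskiy and Wu \cite{PW}. The latter also combine it with the three-lines theorem. In their mixture models the law is linear in the unknown measure, which fails here and is the reason for the interpolation $p_t$. Approximating a subharmonic function by the logarithm of a reproducing kernel is an idea of Demailly \cite{Demailly}, and $M_S$ is a positive harmonic function of the kind studied by Benedicks \cite{Benedicks}.

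For the half-line we have determined only the order of $\log(1/r_n)$. The null laws then have a heavy tail on at most one side, so the lower bound of Proposition \ref{PropExact}(b) does not carry over. An optimal test may have to use complex frequencies.

\begin{problem}
For $S=(-\infty,0]$ and $\Delta_n=1$, decide whether $\log(1/r_n)/(\log n)^{3/4}$ converges, and find its limit.
\end{problem}

\section{Polynomially small observation distance}

\subsection{Test construction and properties}

When $\Delta_n$ is a power of $1/n$, an increment falls near $B$ under $H_0$ essentially only if several permitted jumps add up. What matters is how many are needed. Let $S^{(j)}$ be the set of sums of $j$ elements of $S$, with $S^{(0)}=\{0\}$.

\begin{proposition}\label{PropHF}
Suppose $n\Delta_n\to\infty$ and $\Delta_n\le n^{-\kappa}$ for some $\kappa>0$. For $k\ge2$ put
\[
r_{n,k}=(n\Delta_n)^{-1}+(\Delta_n^{k-2}/n)^{1/2}.
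\]
If $B$ is disjoint from the closure of $S^{(j)}$ for every $j<k$, then $r_n\lesssim r_{n,k}$. If $B$ meets $S^{(k)}$, then $r_n\gtrsim r_{n,k}$.
\end{proposition}

\begin{proof}
The first half of the sample estimates $b$ with error $O_P((n\Delta_n)^{-1/2})$, uniformly over $\Theta$. After subtracting the estimated drift from the second half, we may assume $|b|\le1$.

Choose $f\in C_c^\infty(\R)$ with $\mathbf 1_B\le f\le1$ that vanishes within some distance $d>0$ of $\bigcup_{j<k}S^{(j)}$. Put $F(t)=\E[f(X_t)]$. The generator
\[
{\cal A}f(x)=bf'(x)+\int\frac{f(x+y)-f(x)-yf'(x)}{y^2}\,\nu_\sigma(dy)
\]
maps $C_b^{m+2}$ to $C_b^m$, with norm bounded uniformly in the triplet. By Dynkin's formula each derivative $F^{(i)}(t)=\E[{\cal A}^if(X_t)]$ is therefore uniformly bounded. Moreover $F(0)=0$ and $F'(0)=\int f\,d\nu$. Under $H_0$, induction shows that ${\cal A}^if$ vanishes at distance less than $d$ from $\bigcup_{j<k-i}S^{(j)}$. Hence $F^{(i)}(0)=0$ for $i<k$, and $F(t)\lesssim t^k$ under $H_0$.

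Fix an integer $J\ge1/\kappa$, and let $c_1,\ldots,c_J$ solve $\sum_jc_jj^i=\mathbf 1_{\{i=1\}}$ for $1\le i\le J$. By Taylor's formula,
\[
\sum_{j=1}^Jc_jF(j\Delta_n)=\Delta_n\int f\,d\nu+O(1/n).
\]
Let $\hat F_j$ be the average of $f$ over non-overlapping increments of length $j\Delta_n$. It has mean $F(j\Delta_n)$ and variance $\lesssim F(j\Delta_n)/n$. With $e_n=\Delta_n^k+1/n$, we reject if
\[
\max_j\hat F_j>Ce_n\qquad\text{or}\qquad\sum_jc_j\hat F_j>C\sqrt{e_n/n}.
\]
For large $C$ the level is at most $\alpha/2$, by the Markov and Chebyshev inequalities.

Now take an alternative and a constant $C'$ much larger than $C$. If $\max_jF(j\Delta_n)\ge C'e_n$, the first criterion rejects with probability $1-O(1/C')$, because $ne_n\ge1$. Otherwise the second statistic has variance $\lesssim C'e_n/n$ and mean at least $\Delta_n\nu(B)-O(1/n)$. It then rejects with probability at least $1-\alpha/2$ once $\nu(B)$ exceeds a large multiple of $\Delta_n^{-1}\sqrt{e_n/n}\asymp r_{n,k}$.

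For the lower bound, \eqref{EqTriv} accounts for the first term of $r_{n,k}$. Write $x=x_1+\dots+x_k\in B$ with $x_i\in S$. Let $\Pi^1,\ldots,\Pi^k$ be Poisson processes of a small fixed intensity $c$, let $\Pi^0$ have intensity $r$, and let all be independent. The process $X=\sum_{i=1}^kx_i(\Pi^i+\Pi^0)$ belongs to $\Theta_0$ for $r=0$ and to $\Theta_1(r)$ for small $r>0$.

An increment of $X$ is a function of the vector $(\Pi^i_{\Delta_n}+\Pi^0_{\Delta_n})_{1\le i\le k}$. Denote the law of this vector by $q_t$, where $t=r\Delta_n$. Then $\partial_tq_t=q_t(\cdot-\mathbf 1)-q_t$, with $\mathbf 1=(1,\ldots,1)$. The Fisher information at $t$ is thus the $\chi^2$-divergence of $q_t(\cdot-\mathbf 1)$ from $q_t$. Convolution does not increase this divergence, so it is at most its value at $t=0$, which is $(1+(c\Delta_n)^{-1})^k-1$.

Consequently the squared Hellinger distance between $q_0$ and $q_{r\Delta_n}$ is $\lesssim r^2\Delta_n^{2-k}$. If $r$ is a sufficiently small multiple of $(\Delta_n^{k-2}/n)^{1/2}$, the error probabilities of every test sum to more than $\alpha$.
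\end{proof}

\subsection{Discussion}

If $S$ is bounded on one side or is a finite union of intervals, all $S^{(j)}$ are closed. Then $r_n\asymp r_{n,k}$, where $k$ is the least number of permitted jumps whose sum lies in $B$. If there is no such number, a large $k$ together with \eqref{EqTriv} gives $r_n\asymp(n\Delta_n)^{-1}$.

That the number of jumps needed to reach a point governs small-time probabilities is known from Picard \cite{Picard}; see also the expansions of Figueroa-L\'opez and Houdr\'e \cite{FLH}. Duval \cite{Duval} removes the discretisation bias for compound Poisson processes by combining increments of several lengths, as our second statistic does. Nickl, Rei{\ss}, S\"ohl and Trabs \cite{NRST} obtain inference on the jump measure at the rate $(n\Delta_n)^{-1/2}$. Proposition \ref{PropHF} shows that a support hypothesis can always be tested faster than that in this regime.

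Between the ranges of Propositions \ref{PropExact} and \ref{PropHF} we know for thick $S$ that the rate is polynomial, but we have only bounds on its exponent.

\begin{problem}
For a finite union of intervals $S$ and $\Delta_n\log n\to c\in(0,\infty)$, determine the limit of $\log(1/r_n)/\log n$ as a function of $c$.
\end{problem}

\end{document}
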